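# Energy-regularized unitary designs from random bosonic circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-unitary methods in quantum information rest on $t$-designs, which do not exist in continuous-variable systems for $t\ge2$. As a substitute, Zhang and Zhuang introduced energy-regularized circuits, in which one qubit drives $M$ oscillators through random rotations and conditional displacements. We prove that these circuits are themselves designs of every order, in a sense suited to infinite dimension. Their $t$-th moments match those of an explicit Gaussian random operator to relative error $\epsilon$, once the depth $L$ and the energy per mode $E$ both exceed $\mathrm{poly}(t,M,1/\epsilon)\log E$. At low photon number, the circuit then has the moments of a corner of a Haar-random unitary of dimension $2E^M$. The logarithmic depth is necessary. The approximation holds against adaptive experiments, and it yields thermal state designs of every order and Porter–Thomas statistics.

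## I. Introduction

Unitary $t$-designs are ensembles that reproduce the $t$-th moments of a Haar-random unitary. They underlie benchmarking, decoupling, shadow tomography and the theory of barren plateaus in variational quantum circuits (VQCs) [1]. In discrete-variable (DV) systems they arise without any engineering. Random circuits form approximate designs of every order in polynomial depth [2], and the required depth has since been reduced considerably [3,4].

Continuous-variable (CV) systems also have a simple universal gate set, the echoed conditional displacement (ECD) together with rotations of an ancilla qubit [5]. Their random circuits are much less understood. Gaussian ensembles fail to be 2-designs [6,7], and no exact CV design exists for $t\ge2$ [8]. For states, Refs. [8,9] construct rigged 2-designs, which consist of non-normalizable vectors. For unitaries, existing constructions first select a finite-dimensional subspace and then build a DV design on it. Ray and Škorić obtain an approximate 2-design from discretized quadratures [10]. Anand *et al.* treat a truncated cavity as a qudit, with a gate count linear in the dimension for $t=2$ [11].

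Zhang and Zhuang took a different route [12]. They drew the parameters of an ECD circuit at random, subject to a mean output energy $E$ per mode. Without a design theorem, they evaluated second moments directly for Gaussian and Fock targets, and found that the gradient variance changes its scaling at depth of order $\log E$. This raises the question of what distribution a deep random bosonic circuit converges to. It cannot be a Haar measure, and there is no spectral gap, because the state keeps diffusing through phase space.

In this work, we answer this question for all moments. Beyond logarithmic depth, the circuit obeys Wick's rule, with the additive-noise channel of energy $E$ as its covariance. The error is relative, all resources are polynomial in $t$ and $M$, and the ensemble of Ref. [12] is used unchanged. To our knowledge, this is the first CV counterpart of the theorem that random circuits are polynomial designs [2].

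## II. Results

We consider one qubit and $M$ modes with annihilation operators $m_j$, on $\mathcal H=\mathbb C^2\otimes L^2(\mathbb R^M)$. The gates are
$$U^{(j)}_{\rm ECD}(\beta)=|1\rangle\langle0|\otimes D_j(\beta)+|0\rangle\langle1|\otimes D_j(-\beta),\qquad U_{\rm R}(\theta,\phi)=e^{-i\theta\sigma_\phi/2},$$
where $D_j(\beta)=\exp(\beta m_j^\dagger-\beta^*m_j)$ and $\sigma_\phi=\cos\phi\,\sigma^x+\sin\phi\,\sigma^y$. For $\alpha\in\mathbb C^M$ we put $D(\alpha)=\prod_jD_j(\alpha_j)$. The circular complex Gaussian law of variance $s$ is denoted $\mathcal N^{\rm C}_s$. Throughout, $E\ge3$ and $0<\epsilon\le1$.

### A. Energy-regularized designs

**Definition 1** (Ref. [12]). A circuit in $\mathcal U_{E,L,M}$ has $L$ layers. Each layer applies, for $j=1,\dots,M$ in turn, a rotation $U_{\rm R}(\theta,\phi)$ followed by $U^{(j)}_{\rm ECD}(\beta)$. All parameters are independent, the angles are uniform on $[0,2\pi)$, and $\beta\sim\mathcal N^{\rm C}_{E/L}$.

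We next specify what replaces the Haar measure. Let $P=\sigma^a\otimes D(\alpha)$, where $\sigma^a$ is uniform among the four Pauli matrices and the $\alpha_j\sim\mathcal N_E^{\rm C}$ are independent. The channel $\mathcal A_E(Y)=\mathbb E\,PYP^\dagger$ depolarizes the qubit and adds $E$ noise photons to each mode.

Let $G_E$ be the centered circular Gaussian matrix in the Fock basis with $\mathbb E\,G_{ab}G^*_{a'b'}=\mathbb E\,P_{ab}P^*_{a'b'}$. By Wick's rule, its $t$-th moment is
$$\mathcal W_E(Y)=\mathbb E\,G_E^{\otimes t}\,Y\,G_E^{\dagger\otimes t}=\sum_{\pi\in S_t}\pi\,\mathcal A_E^{\otimes t}(\pi^{-1}Y),\tag{1}$$
where $\pi$ permutes the copies. In finite dimension $d$, the same formula with the completely depolarizing channel gives the Haar moment up to relative error $O(t^2/d)$ [3]. Related Gaussian descriptions appear for Scrooge ensembles [13] and for Kraus operators of chaotic DV dynamics [14].

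Let $\Pi_N$ project onto at most $N$ photons in each mode of each copy. For a map $\Psi$, put $\Psi|_N(Y)=\Pi_N\Psi(\Pi_NY\Pi_N)\Pi_N$. We write $\Psi\preceq\Psi'$ if $\Psi'-\Psi$ is completely positive.

**Definition 2.** An ensemble of unitaries on $\mathcal H$, with moment $\Phi(Y)=\mathbb E\,U^{\otimes t}YU^{\dagger\otimes t}$, is a *$t$-design at energy $E$*, with relative error $\epsilon$ up to photon number $N$, if
$$(1-\epsilon)\,\mathcal W_E|_N\preceq\Phi|_N\preceq(1+\epsilon)\,\mathcal W_E|_N .\tag{2}$$

The cutoff restricts only the inputs and outputs being compared. The dynamics is never truncated.

At low photon number, this definition reduces to the usual one. Let $\mathcal W_{\rm flat}$ be the $t$-th moment of a matrix with independent $\mathcal N^{\rm C}_{1/d}$ entries, where
$$d=2E^M .$$
We show in Appendix F that
$$e^{-tM(4N+2)/E}\,\mathcal W_{\rm flat}|_N\preceq\mathcal W_E|_N\preceq\mathcal W_{\rm flat}|_N .\tag{3}$$
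For $N\ll E/(tM)$, a design at energy $E$ therefore has the moments of a corner of a Haar-random unitary of dimension $\lfloor d\rfloor$. For larger $N$, Eq. (2) also fixes the thermal falloff of the transition amplitudes.

### B. Designs from random ECD circuits

**Theorem 3** (Designs in logarithmic depth). *There is an absolute constant $c$ such that, for all $t,M\ge1$ and $N\ge0$, the ensemble $\mathcal U_{E,L,M}$ is a $t$-design at energy $E$, with relative error $\epsilon$ up to photon number $N$, whenever*
$$\min\{L,E\}\ \ge\ \left[\frac{2tM}{\epsilon}\Big(1+\frac NE\Big)\right]^{c}\log E .$$

There is no upper limit on $L$. The theorem covers a few large displacements, displacements of order one, and the Brownian limit $L\to\infty$ at fixed $E$. It follows from a statement that involves no Fock cutoff.

**Theorem 4** (Wick's rule). *There is an absolute constant $\Gamma_0$ with the following property. Let $\Gamma\ge\max\{tM,\Gamma_0\}$ be an integer, and let $F\neq0$ be a finite-rank operator on $\mathcal H^{\otimes t}$. Put $F(U)=\mathrm{Tr}[F^\dagger U^{\otimes t}]$. If*
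$$\min\{L,E\}\ge\Gamma^{160}\log(E\operatorname{rk}F),$$
*then, for $U\sim\mathcal U_{E,L,M}$,*
$$\Big|\,\mathbb E|F(U)|^2-\mathbb E|F(G_E)|^2\Big|\le\frac1\Gamma\,\mathbb E|F(G_E)|^2+e^{-\Gamma}E^{-Mt}\|F\|_2^2 .\tag{4}$$

For fixed $t$, $M$ and $\epsilon$, a total of $O(\log E)$ gates thus randomizes a space of dimension of order $E^M$. This scaling is optimal.

**Proposition 5** (Shallow circuits are not designs). *Fix $M$. If $E$ is large and $L\le\frac12\log_2E$, then Eq. (2) with $\epsilon=1/2$ and $N=0$ fails for $t=1$ or for $t=2$.*

### C. Applications

Below, poly denotes a fixed polynomial. The proofs are in Appendix F.

An adaptive experiment calls $U$ a total of $t$ times, with arbitrary quantum memory and processing between calls. It has *range* $N$ if it discards the run whenever some mode holds more than $N$ photons just before or after a call.

**Corollary 6** (Adaptive experiments). *Suppose $\min\{L,E\}\ge\mathrm{poly}(t,M,1/\epsilon,\log(N+2))\log E$. Then the mean acceptance probability of every such experiment is within $\epsilon$ of the value obtained by substituting $G_E$ for $U$.*

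The probes may therefore carry far more energy than the circuit injects.

Next, let $|\Psi\rangle=U|0\rangle|\mathrm{vac}\rangle$. Let $\rho_E$ be the maximally mixed qubit tensored with thermal modes of mean photon number $E$, and let $\Pi_{\rm sym}$ project onto the symmetric subspace.

**Corollary 7** (Thermal state designs). *If $\min\{L,E\}\ge\mathrm{poly}(t,M,1/\epsilon)\log E$, then*
$$\left\|\,\mathbb E\,|\Psi\rangle\langle\Psi|^{\otimes t}-\frac{\Pi_{\rm sym}\,\rho_E^{\otimes t}}{\mathrm{Tr}[\Pi_{\rm sym}\,\rho_E^{\otimes t}]}\right\|_1\le\epsilon .$$

The second operator is the moment that defines regularized rigged designs with a soft energy cutoff [8, Definition 5]. Random ECD circuits prepare such designs approximately, at every order.

Finally, we return to the state-preparation problem of Ref. [12], whose cost function is $\mathcal C=|\langle0,\psi|U|0,\mathrm{vac}\rangle|^2$. Control of all moments gives the whole distribution on the barren plateau.

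**Corollary 8** (Porter–Thomas statistics). *Fix $M$, and let $E\to\infty$ with $L/\log E\to\infty$. Let the target $\psi$ have mean photon number $o(E)$, and let $\theta_k$ lie in the middle third of the circuit. Then*
$$(d\,\mathcal C,\ d\,\partial_{\theta_k}\mathcal C)\ \longrightarrow\ (|g|^2,\ \mathrm{Im}\,g^*g')$$
*in distribution and in all moments, where $g,g'\sim\mathcal N_1^{\rm C}$ are independent.*

The rescaled cost is exponentially distributed, and the rescaled gradient has the Laplace density $e^{-2|y|}$.

### D. Strategy to circumvent the missing gap

The standard DV argument uses a spectral gap to make the error small enough to absorb a factor exponential in $t$. Here there is no gap. We instead insert weak Gaussian operators $G_\lambda$, with $\lambda\ll E$, into the circuit, and later remove them.

1. An operator that one layer almost preserves is almost preserved by $\mathcal W_\lambda$ (Appendix B). An insertion at a random position is therefore a small perturbation in Hilbert–Schmidt norm. The argument uses Pauli-like generators, an idea familiar from DV designs [15].

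2. Any circuit with at least one insertion, and not too many, obeys Wick's rule in relative error (Appendices C and D). The reason is that the covariance of the inserted operator follows a heat equation. This is a homogenization argument with a corrector, in the spirit of Ref. [16].

3. Consider the moment as a function of the bits that record which insertions are present. Step 1, together with a Nash-type iteration [17], shows that it is close to a polynomial of low degree. By Step 2, it is nearly constant on all nonzero bit strings. A different value at the zero string would give a low-degree approximation of OR, which the argument of Nisan and Szegedy rules out [18]. The zero string is the original circuit (Appendix E).

The polynomial method has previously been applied to DV designs with the inverse dimension as its variable [19].

## III. Discussion

We have shown that random ECD circuits converge to a Gaussian random operator, in relative error and in optimal depth as a function of the energy. Averages over deep bosonic circuits can then be estimated from Eq. (1), much as DV averages are computed from the Haar measure.

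Several problems remain. We have not optimized the polynomials, and the exponent in Theorem 4 is far too large to give useful numbers for present devices. We require the energy per mode to grow polynomially with $t$ and $M$, whereas a large value of $E^M$ may suffice. We also do not treat experiments with access to $U^\dagger$. These need a different reference ensemble, because $G_E^\dagger G_E$ is not close to the identity.

## Appendix A: Representation of moments

The letter $C$ denotes absolute constants that may change between occurrences, and $O(\cdot)$ hides only such constants. We write $v=E/L$ and $Z=\sigma^z$. The Hilbert space of Hilbert–Schmidt operators on $\mathcal H^{\otimes t}$ is $\mathcal K$, with $\langle X,Y\rangle=\mathrm{Tr}\,X^\dagger Y$. An unlabelled norm is an operator norm. The operator $B^{(r)}$ is $B$ acting on copy $r$, and $\mathsf L_B$, $\mathsf R_B$ are left and right multiplication by $B$.

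### 1. The circuit

We have $U^{(j)}_{\rm ECD}(\beta)=\sigma^xV_j(\beta)$, where $V_j(\beta)=D_j(Z\beta)$ will be called a *kick*. Moving every $\sigma^x$ to the end of the circuit only changes the signs of some $\beta$ and $\phi$. A final $\sigma^x$ does not change $\mathcal W_E$. We may therefore drop these flips and write
$$\Phi=T^L,\qquad T=\mathcal V_M\mathcal R\cdots\mathcal V_1\mathcal R,$$
where $\mathcal R$ and $\mathcal V_j$ are the $t$-th moments of a rotation and a kick. On $\mathcal K$ they have two properties that we need.

**(A1)** $\mathcal V_j=e^{-vH_j}$ for commuting operators $H_j\ge0$ that do not depend on $v$.

Indeed, $V_j(\beta)V_j(\beta')$ equals $V_j(\beta+\beta')$ up to a global phase. Conjugation by kicks is thus a unitary representation of the abelian group $\mathbb C^M$, and we take its Gaussian average.

**(A2)** $0\le\mathcal R\le1$, and $\mathcal R\le1/2$ on the orthogonal complement of the $SU(2)$-invariant operators.

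Only integer spins $s$ occur in $\mathcal K$. On a spin-$s$ irreducible representation, the average over $\theta$ projects onto the zero-weight vector of an equatorial axis. The average over $\phi$ dephases this projector in the $z$ basis. The resulting eigenvalues sum to one and are symmetric under reversal of the weight. At weight zero the eigenvalue is $P_s(0)^2$, where $P_s$ is the Legendre polynomial, and this is at most $1/4$ for $s\ge1$.

### 2. The Gaussian moment

Let $P,P_1,\dots,P_t$ be independent and distributed as in Sec. II A, with variance $\tau$ in place of $E$. Put $\mathcal A_{rc}(Y)=\mathbb E\,P^{(r)}YP^{(c)\dagger}$. Equation (1) has the equivalent forms
$$\mathcal W_\tau=\sum_{\pi}\prod_{r}\mathcal A_{r\pi(r)},\qquad \mathcal W_\tau(Y)=\mathbb E\,KYK^\dagger\ \text{ with }\ K=\frac1{\sqrt{t!}}\sum_\pi\bigotimes_rP_{\pi(r)} .\tag{A3}$$

The Weyl transform $\hat F(x)=\mathrm{Tr}_{\rm modes}[D(x)^\dagger F]$ is matrix valued and satisfies $\|F\|_2^2=\pi^{-M}\int\|\hat F(x)\|_2^2\,d^{2M}x$. Through it, functions of $x=(x_1,\dots,x_t)\in(\mathbb C^M)^t$ act on $\mathcal K$ by multiplication. They commute with left and right multiplication by qubit operators. Multiplication by $D(\alpha)^{(r)}$ on either side shifts $x_r$ by $\alpha$, up to a phase. The coordinate $x_{rj}$ acts as $F\mapsto[m_j^{(r)},F]$.

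Let $F=\sum_is_i|a_i\rangle\langle b_i|$ be a singular value decomposition. For a bounded map $\Psi$ on $\mathcal K$, define
$$f_F(\Psi)=\sum_{i,k}s_is_k\,\langle a_i|\Psi(|b_i\rangle\langle b_k|)|a_k\rangle .\tag{A4}$$
If $\Psi(Y)=\mathbb E\,KYK^\dagger$, then $f_F(\Psi)=\mathbb E|\mathrm{Tr}\,F^\dagger K|^2$. Thus $f_F$ is the quadratic form of the Choi operator.

Let $\bar F$ be the average of $\pi F\pi^{-1}$ over $S_t$. Equation (A3) and the Weyl transform give
$$f_F(\mathcal W_\tau)=t!\,\langle\bar F,p_\tau^{\otimes t}\bar F\rangle,\qquad p_\tau(x)=\frac{e^{-|x|^2/\tau}}{2\tau^M}.\tag{A5}$$

A map $\Psi(Y)=\mathbb E\,KYK^\dagger$ also acts on operators $X$ on $\mathcal K$, by
$$\Psi^{\rm L}(X)=\mathbb E\,\mathsf L_KX\mathsf L_K^\dagger,\qquad \Psi^{\rm R}(X)=\mathbb E\,\mathsf R_KX\mathsf R_K^\dagger .$$
Both actions preserve order, and left actions commute with right actions. Suppose that $F$ and the Kraus operators $K_1,K_2$ of $\Psi_1,\Psi_2$ commute with permutations. Applying Eq. (A5) to $K_1^\dagger FK_2^\dagger$ gives
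$$f_F(\Psi_1\mathcal W_\tau\Psi_2)=t!\,\big\langle F,\ \Psi_1^{\rm L}\Psi_2^{\rm R}(p_\tau^{\otimes t})\,F\big\rangle .\tag{A6}$$

### 3. Two copies of one mode

Let $n$ be the photon number of the difference mode $(m^{(1)}-m^{(2)})/\sqrt2$. For $\alpha\sim\mathcal N_s^{\rm C}$, integrating the Laguerre formula $\langle n|D(z)|n\rangle=e^{-|z|^2/2}L_n(|z|^2)$ gives
$$\mathbb E\,D(\alpha)\otimes D(-\alpha)=\varphi_s(n):=\frac1{1+s}\Big(\frac{1-s}{1+s}\Big)^n .\tag{A7}$$
This operator has norm $1/(1+s)$.

## Appendix B: Almost invariant operators

**Lemma 9.** *There is $\Lambda=Ct^4M^2$, with $C\ge1$, such that the following holds for $\mu\ge3t^3$. We have $0\le\mathcal W_\mu\le2$ on $\mathcal K$, and for $S\in\{T,T^*\}$ and $Y\in\mathcal K$,*
$$\|(1-\mathcal W_\mu)Y\|_2^2\le\Lambda\Big[\Big(1+\frac\mu v\Big)\big(\|Y\|_2^2-\|SY\|_2^2\big)+\frac{\|Y\|_2^2}{\mu}\Big].\tag{B1}$$

Telescoping and the Cauchy–Schwarz inequality then give, for every $b\ge1$,
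$$\frac1b\sum_{i<b}\|(1-\mathcal W_\mu)S^iY\|_2\le\Big[\Lambda\Big(\frac{1+\mu/v}{b}+\frac1\mu\Big)\Big]^{1/2}\|Y\|_2 .\tag{B2}$$
Both bounds extend to finite direct sums of copies of $\mathcal K$.

**Proof.** Put $e=\|Y\|_2^2-\|SY\|_2^2$ and $\eta=1/\mu$.

*Step 1: the gates almost fix $Y$.* The map $S$ is a product of $2M$ positive contractions $A_i$. Let $Y_0=Y$, $Y_i=A_iY_{i-1}$ and $e_i=\|Y_{i-1}\|_2^2-\|Y_i\|_2^2$. Since $(1-A_i)^2\le1-A_i\le1-A_i^2$, both $\|Y_i-Y_{i-1}\|_2$ and $\|(1-A_i)^{1/2}Y_{i-1}\|_2$ are at most $\sqrt{e_i}$. Hence, for every $i$,
$$\langle Y,(1-A_i)Y\rangle\le\Big(\sum_k\sqrt{e_k}\Big)^2\le2Me .$$

For a unitary $g$ on $\mathcal H$, let $\delta(g)=\|g^{\otimes t}Yg^{\dagger\otimes t}-Y\|_2$. This is subadditive and unchanged by inversion. By (A2), the $SU(2)$-invariant part $Y_{\rm inv}$ satisfies $\|Y-Y_{\rm inv}\|_2^2\le4Me$. So $\delta(g_0)^2\le16Me$ for all $g_0\in SU(2)$.

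Take $g=g_0\prod_jV_j(\alpha_j/2)$, with $g_0$ Haar random and $\alpha_j\sim\mathcal N_\mu^{\rm C}$. By (A1),
$$1-e^{-\mu\sum_jH_j/4}\le(1+\mu/v)\sum_j(1-\mathcal V_j),$$
and therefore $\mathbb E\,\delta(g)^2\le CM^2(1+\mu/v)e$.

With $\sigma^+=|0\rangle\langle1|$ and $\sigma^-=|1\rangle\langle0|$, define the random reflection
$$\Sigma=g\sigma^xg^\dagger=g_0\big[\sigma^+D(\alpha)+\sigma^-D(-\alpha)\big]g_0^\dagger,\qquad\hat\Sigma=\sum_r\Sigma^{(r)} .$$
The operator $Y_{\rm inv}$ commutes with $\sum_r\sigma^{x(r)}$. Thus $\|[\hat\Sigma,Y]\|_2\le2t(\delta(g)+\|Y-Y_{\rm inv}\|_2)$, and
$$\mathbb E\|[\hat\Sigma,Y]\|_2^2\le Ct^2M^2(1+\mu/v)\,e .\tag{B3}$$

*Step 2: properties of $\mathcal A_{rc}$.* The qubit factor of $\mathcal A_{rc}$ is an orthogonal projection. Its factor for each mode is $\exp[-\mu(\mathsf q^2+\mathsf p^2)]$, with the commuting operators
$$\mathsf q=\tfrac12(\mathsf L_{q^{(r)}}-\mathsf R_{q^{(c)}}),\qquad\mathsf p=\tfrac12(\mathsf L_{p^{(r)}}-\mathsf R_{p^{(c)}}),$$
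where $q=m+m^\dagger$ and $p=i(m^\dagger-m)$. So $0\le\mathcal A_{rc}\le1$. Also, $\mathcal A_{rc}$ commutes with $\mathcal A_{r'c'}$ if $r\ne r'$ and $c\ne c'$.

Suppose exactly one of $r=r'$ and $c=c'$ holds. Then the only nonzero commutators are $[\mathsf q,\mathsf p']$ and $[\mathsf q',\mathsf p]$, each equal to $\pm i/2$. The product of the two mode factors is
$$(e^{-\mu\mathsf q^2}e^{-\mu\mathsf p'^2})(e^{-\mu\mathsf p^2}e^{-\mu\mathsf q'^2}).$$
In the Schrödinger representation of its canonical pair, each bracket has Hilbert–Schmidt norm $(2\mu)^{-1/2}$. Hence
$$\|\mathcal A_{rc}\mathcal A_{r'c'}\|\le\eta .\tag{B4}$$
Put $B_r=\sum_c\mathcal A_{rc}$. By Eq. (B4), $B_r^2\le B_r+t^2\eta$. Consequently
$$\|B_r\|\le1+t^2\eta,\qquad(1-B_r)^2\le1-B_r+t^2\eta .\tag{B5}$$

*Step 3: each $B_r$ almost fixes $Y$.* Since $\Sigma^2=1$,
$$\mathbb E[\hat\Sigma,[\hat\Sigma,Y]]=2tY+\sum_{r\ne r'}\{\mathbb E\,\Sigma^{(r)}\Sigma^{(r')},Y\}-2\sum_{r,c}\mathbb E\,\Sigma^{(r)}Y\Sigma^{(c)} .$$
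Averaging over $g_0$ gives
$$\mathbb E\,\Sigma\otimes\Sigma=\Big(\tfrac13\sum_{a=x,y,z}\sigma^a\otimes\sigma^a\Big)\otimes\mathbb E\,D(\alpha)\otimes D(-\alpha),$$
which has norm at most $\eta$ by Eq. (A7).

By the same average, the map $Y\mapsto\mathbb E\,\Sigma^{(r)}Y\Sigma^{(c)}$ has the same positive mode factor as $\mathcal A_{rc}$. Its qubit factor is $1$ on the range of the projection in Step 2, and $-1/3$ on the complement. This map is therefore at most $\mathcal A_{rc}$. Taking the inner product with $Y$ and using Eq. (B5), we obtain
$$\sum_r\|(1-B_r)Y\|_2^2\le\tfrac12\,\mathbb E\|[\hat\Sigma,Y]\|_2^2+2t^3\eta\|Y\|_2^2 .\tag{B6}$$

*Step 4: from the $B_r$ to $\mathcal W_\mu$.* Let $W_k=\sum_\iota\prod_{r\le k}\mathcal A_{r\iota(r)}$, where $\iota$ runs over injections $\{1,\dots,k\}\to\{1,\dots,t\}$. Every term is positive, $W_0=1$ and $W_t=\mathcal W_\mu$. We have
$$W_kB_{k+1}-W_{k+1}=\sum_{r\le k}\sum_c\Big[\sum_{\iota:\,\iota(r)=c}\ \prod_{r'\ne r}\mathcal A_{r'\iota(r')}\Big]\mathcal A_{rc}\mathcal A_{k+1,c}.$$
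After relabelling rows, the bracket is a partial sum of $W_{k-1}$. By Eq. (B4), the right side has norm at most $t^2\eta\|W_{k-1}\|$. Induction with Eq. (B5) gives $\|W_k\|\le(1+2t^2\eta)^k\le2$. Hence
$$\|(W_k-W_{k+1})Y\|_2\le2\|(1-B_{k+1})Y\|_2+2t^2\eta\|Y\|_2 .$$
Sum over $k<t$, square, and use Eqs. (B3) and (B6). This gives Eq. (B1). ∎

## Appendix C: Decay of the two-copy correlator

Different copies receive the same kick, with signs set by their qubits. They diffuse independently only if the correlator $ZZ=Z\otimes Z$ averages to zero in time. We need this in operator norm and for every kick size.

In this appendix $t=2$, and the maps act on bounded operators. Put $\mathcal G_j=\mathcal V_j\mathcal R$, and define the unital positive maps
$$\mathcal B_j=\frac1\ell\sum_{i<\ell}T^i\,\mathcal G_M\cdots\mathcal G_{j+1}.$$

**Lemma 10.** *If $0<y\le1/4$ and $\ell\ge y^{-5}(1+1/v)$, then $\|\mathcal B_j(ZZ)\|\le CMy$ for every $j$.*

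**Proof.** Indices are taken modulo $M$. Let $T_j=\mathcal G_j\cdots\mathcal G_1\mathcal G_M\cdots\mathcal G_{j+1}$. Telescoping gives
$$\|\mathcal B_j-\mathcal B_{j+1}\mathcal G_{j+1}\|\le2/\ell,\qquad\|\mathcal B_j-\mathcal B_jT_j\|\le2/\ell .\tag{C1}$$

Let $\Omega=\sigma^+\otimes\sigma^-+\sigma^-\otimes\sigma^+$ and $\Pi_\pm=(1\pm ZZ)/2$. Direct averaging gives
$$\mathcal R(ZZ)=\tfrac12ZZ+\tfrac12\Omega,\qquad\mathcal R(\Omega)=\tfrac14ZZ+\tfrac34\Omega,\qquad\mathcal R(\Pi_-)\ge\tfrac14 .\tag{C2}$$
A kick displaces the difference mode by $\pm\sqrt2\beta$ on $\Pi_-$ and leaves it alone on $\Pi_+$. Let $n_j$ be the photon number of difference mode $j$, and let $\mathcal M$ add noise of variance $2v$ to that mode. For a bounded function $g$ of $n_j$,
$$\mathcal V_j(g)=\Pi_+g+\Pi_-\mathcal Mg,\qquad\mathcal V_j(ZZ\,g)=ZZ\,\mathcal V_j(g),\qquad\mathcal V_j(\Omega\varphi_s)=\Omega\varphi_{s+4v}.\tag{C3}$$
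The last identity follows from Eq. (A7) and $D(z)D(z')D(z)=D(z'+2z)$.

*Step 1: little time is spent at small $n_j$.* Let $Q_j$ project onto $n_j<y^{-3}$. Put $I=\lceil y^{-4}/v\rceil\le y\ell$ and $\chi=\sum_{i<I}\mathcal M^iQ_j$. By Eq. (C3),
$$\chi-T_j\chi=\Pi_-(Q_j-\mathcal M^IQ_j).$$
The Weyl transform shows that one-mode additive noise of variance $s$ maps a state to an operator of norm at most $1/s$. So $\|\mathcal M^IQ_j\|\le2y^{-3}/(2vI)\le y$. Since $\|\chi\|\le I$, Eq. (C1) gives $\|\mathcal B_j(\Pi_-Q_j)\|\le3y$.

By Eq. (C2), $\mathcal G_{j+1}(Q_j)\le4\,\mathcal G_{j+1}(\Pi_-Q_j)$. Apply $\mathcal B_{j+1}$ and use Eq. (C1) on both sides. The result is
$$\|\mathcal B_j(Q_j)\|\le Cy .\tag{C4}$$

*Step 2: the case $v>y^2$.* We have $\mathcal G_j(ZZ)=\frac12ZZ+\frac12\Omega\varphi_{4v}(n_j)$. Equation (A7) implies $|\varphi_s(n)|\le1/(n\min\{1,s\})$ for $n\ge1$. Hence $\pm\Omega\varphi_{4v}(n_j)\le y+Q_j$. By Eqs. (C1) and (C4), the number $z=\max_j\|\mathcal B_j(ZZ)\|$ satisfies $z\le z/2+Cy$, as required.

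*Step 3: the case $v\le y^2$.* For $0<s\le1$, the operator $2s\varphi_s$ is the thermal state $\rho_{\bar n}$ with $\bar n+1=(1+s)/(2s)$. The map $\mathcal M$ raises $\bar n$ by $2v$, and $\|\partial_{\bar n}\rho_{\bar n}\|\le(\bar n+1)^{-2}$. Therefore
$$\|\mathcal M\varphi_s-\varphi_s\|\le4sv,\qquad0\le\varphi_s(n)\le e^{-2sn}.\tag{C5}$$

Let $k=\lceil y/(8v)\rceil$, so that $k\ge1/(8y)$ and $kv\le y/2$. We expand $T_j^k(ZZ)$ in the operators $B\prod_i\varphi_{s_i}(n_i)$, with label $B\in\{ZZ,\Omega\}$ and initially $s_i=0$.

By Eq. (C2), each rotation updates the label by a Markov step, whose outcome is $\Omega$ with probability at least $1/2$. A kick on mode $i$ raises $s_i$ by $4v$ if the label is $\Omega$. In particular $s_i\le2y$ throughout. If the label is $ZZ$, the kick changes the operator by at most $8yv$ in norm, by Eqs. (C3) and (C5). Neglecting these changes costs at most $8yv\,Mk\le4My^2$ in total.

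What remains is an average over the Markov chain, bounded in absolute value by
$$\mathbb E\,e^{-2s_jn_j}\le\Big(\frac{1+e^{-8vn_j}}2\Big)^k\le\exp\Big(-\frac k4\min\{1,8vn_j\}\Big).$$
For $n_j\ge y^{-3}$ this is at most $e^{-1/(32y)}\le32y$. Thus $\pm T_j^k(ZZ)\le CMy+Q_j$. Finally $\|\mathcal B_j-\mathcal B_jT_j^k\|\le2k/\ell\le y$, and Eq. (C4) completes the proof. ∎

## Appendix D: Circuits with Gaussian insertions

In Appendices D and E we assume the hypotheses of Theorem 4. Replacing $F$ by $\bar F$ changes neither moment in Eq. (4). It does not increase $\|F\|_2$, and it multiplies the rank by at most $t!$. We may therefore assume that $F=\bar F$, $\|F\|_2=1$ and
$$\min\{L,E\}\ge\max\{\Gamma^{160},\ \Gamma^{150}\log(E\operatorname{rk}F)\}.\tag{D1}$$
We fix
$$\lambda=E\,\Gamma^{-36},\qquad J=4\Gamma^4,\qquad h_\tau=p_\tau+e^{-\Gamma^2}E^{-M},\qquad u_\tau=h_\tau^{\otimes t}.$$
The constant $\Gamma_0$ is taken large enough to absorb absolute constants. In particular,
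$$4t\cdot t!\,\lambda^{-Mt}\le e^{\Gamma^2/2}E^{-Mt}.\tag{D2}$$
For positive operators, $A\approx_\varepsilon B$ means $e^{-\varepsilon}B\le A\le e^{\varepsilon}B$. Positive maps preserve this relation, and errors add along a chain.

The constant added to $p_\tau$ makes its logarithmic derivatives bounded. Let $\lambda\le\tau\le2E$ and $z=|x|^2/\tau$. A derivative of $p_\tau$ of order $k\le4$ along unit vectors is at most $C\tau^{-k/2}(1+z)^{k/2}p_\tau$ in absolute value. Also $p_\tau/h_\tau\le\min\{1,e^{2\Gamma^2-z}\}$. So $|\partial^kh_\tau|\le(C\Gamma/\sqrt\tau)^kh_\tau$, and Leibniz's rule gives
$$|\partial^ku_\tau|\le\vartheta_\tau^k\,u_\tau\quad(k\le4),\qquad\vartheta_\tau=C\Gamma^2/\sqrt\tau .\tag{D3}$$
Here each derivative may be taken along any vector of $(\mathbb C^M)^t$ whose $t$ components have length at most one.

Moreover, $u_\tau$ solves the heat equation $\partial_\tau u=\frac14\nabla^2u$. Therefore
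$$|\partial_\tau u_\tau|\le\Gamma\vartheta_\tau^2u_\tau,\qquad|\partial_\tau^2u_\tau|\le\Gamma^2\vartheta_\tau^4u_\tau .\tag{D4}$$

### 1. Action of the circuit layers

**Lemma 11.** *If $\tau\ge\lambda$ and $\tau+kv\le2E$, then $(T^k)^{\rm L}(u_\tau)\approx_{\Gamma^{-7}}u_{\tau+kv}$. The same holds for $(T^k)^{\rm R}$.*

**Proof.** We treat the left action first and omit its superscript. Divide the layers into blocks of length $\ell=\lceil\Gamma^{80}(1+1/v)\rceil$, and put $\zeta_\tau=\Gamma^2\ell v\vartheta_\tau^2$. By Eq. (D1),
$$\zeta_\tau\le C\Gamma^{86}(1+v)/\lambda\le\Gamma^{-30}.$$
Consider a block starting at $\tau$, and abbreviate $u=u_\tau$, $\vartheta=\vartheta_\tau$, $\zeta=\zeta_\tau$. Let $\Theta(X)=\mathbb E\,\mathsf UX\mathsf U^\dagger$ be the action of any consecutive gates within the block.

*Step 1: one kick.* Rotations fix every function $g$ of $x$. A kick maps it to
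$$\mathcal V_j(g)=\mathbb E\,g(x_1-Z_1\beta e_j,\dots,x_t-Z_t\beta e_j),$$
where $e_j$ is a coordinate vector and $Z_r=\mathsf L_{Z^{(r)}}$ commutes with $x$. Hence
$$\Theta(g)-g=\sum_{\rm kicks}\Theta'\big(\mathcal V_j(g)-g\big),\tag{D5}$$
where $\Theta'$ is the part of $\Theta$ applied after the given kick.

Along the shift, $u$ changes by a factor of at most $e^{\vartheta|\beta|}$, and $v\vartheta^2\le1$. Taylor's theorem to second order gives $\mathcal V_j(u)\approx_{Cv\vartheta^2}u$. So
$$\Theta(u)\approx_{C\zeta}u,\qquad\text{and in particular }\Theta(u)\le2u .\tag{D6}$$
To fourth order it gives
$$\mathcal V_j(u)-u=\frac{v\vartheta^2}4\sum_{r,r'}\gamma_{jrr'}\,u\,Z_rZ_{r'}+O(v^2\vartheta^4)\,u,\qquad\gamma_{jrr'}=\frac{\nabla_{rj}\cdot\nabla_{r'j}u}{\vartheta^2u}.\tag{D7}$$
By Eq. (D3), each $\gamma=\gamma_{jrr'}$ satisfies $|\partial^k\gamma|\le C\vartheta^k$ for $0\le k\le2$. So does $\gamma=1$.

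*Step 2: slowly varying factors can be pulled out.* We claim that for such $\gamma$, and for $B=Z_rZ_{r'}$,
$$\big\|u^{-1/2}\,\Theta(\gamma uB)\,u^{-1/2}-\gamma\,\Theta(B)\big\|\le C\sqrt\zeta .\tag{D8}$$
Put $a=\gamma\sqrt u$ and $\Xi_\gamma=u^{-1/2}(\mathsf Ua-a\mathsf U)$. Then
$$\mathbb E\,\Xi_\gamma\Xi_\gamma^\dagger=u^{-1/2}\big[\Theta(a^2)-a^2-a(\Theta(a)-a)-(\Theta(a)-a)a\big]u^{-1/2}.$$

Taylor's theorem gives $|\mathcal V_j(a^2)-a^2|\le Cv\vartheta^2u$. By Eqs. (D5) and (D6), the term $\Theta(a^2)-a^2$ thus contributes $O(\zeta)$.

Similarly, $X=\mathcal V_j(a)-a$ satisfies $|X|\le Cv\vartheta^2\sqrt u$. Kadison's inequality $\Theta'(X)^2\le\Theta'(X^2)$ and Eq. (D6) give $\|\Theta'(X)u^{-1/2}\|\le Cv\vartheta^2$. By Eq. (D5), the other two terms also contribute $O(\zeta)$. Hence $\|\mathbb E\,\Xi_\gamma\Xi_\gamma^\dagger\|\le C\zeta$.

Now
$$u^{-1/2}\Theta(\gamma uB)u^{-1/2}=\mathbb E\,(\gamma\mathsf U+\Xi_\gamma)B(\mathsf U+\Xi_1)^\dagger .$$
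Equation (D8) follows from the Cauchy–Schwarz inequality $\|\mathbb E\,XBY^\dagger\|^2\le\|B\|^2\|\mathbb E\,XX^\dagger\|\,\|\mathbb E\,YY^\dagger\|$.

*Step 3: one block.* Insert Eq. (D7) into Eq. (D5), and use Eq. (D8) and $Mt^2\le\Gamma^2$. This gives
$$u^{-1/2}\,T^\ell(u)\,u^{-1/2}=1+\frac{\ell v\vartheta^2}4\sum_{j,r,r'}\gamma_{jrr'}\,\mathcal B_j(Z_rZ_{r'})+O(\zeta^{3/2}).$$
For $r=r'$ the last factor is the identity. For $r\ne r'$ it is left multiplication by the two-copy operator of Lemma 10. Taking $y=\Gamma^{-16}$ bounds its norm by $C\Gamma^{-15}$.

The terms with $r=r'$ sum to $\ell v\,\nabla^2u/(4u)$. By Eq. (D4), this equals $u_{\tau+\ell v}/u-1+O(\zeta^2)$. Therefore
$$T^\ell(u_\tau)\approx_{C\Gamma^{-15}\zeta_\tau}u_{\tau+\ell v}.$$

*Step 4: all blocks.* The sum of $\zeta_\tau$ over the blocks is at most $\zeta_\lambda+C\Gamma^6\log(2E/\lambda)\le\Gamma^7$. A final incomplete block costs $C\zeta_\lambda$, by Eqs. (D4) and (D6). The total error is at most $C\Gamma^{-8}\le\Gamma^{-7}$.

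For the right action, the gates act in reverse order and $Z_r=\mathsf R_{Z^{(r)}}$. Each gate distribution is invariant under inversion. The correlator in Step 3 becomes right multiplication by $\mathcal R\,\mathcal B_j(ZZ)$, with the order of the modes reversed. It obeys the same bound, and nothing else changes. ∎

### 2. Action of a further insertion

**Lemma 12.** *If $h=1$, or $h=h_\tau$ with $E/5\le\tau\le2E$, then $\mathcal W_\lambda^{\rm L}(h^{\otimes t})\approx_{\Gamma^{-7}}h^{\otimes t}$.*

**Proof.** On one copy, let $\tilde P=h^{-1/2}\mathsf L_Ph^{1/2}$, where $P$ has variance $\lambda$. Since $|\nabla\log h|\le C\Gamma/\sqrt E$,
$$\|\tilde P-\mathsf L_P\|\le e^{C\Gamma|\alpha|/\sqrt E}-1 .$$
The root mean square of the right side is at most $C\Gamma\sqrt{M\lambda/E}\le C\Gamma^{-16.5}$. Put $\xi=\Gamma^{-16}$. Using Eq. (A7) for the last bound, we obtain
$$\mathbb E\|\tilde P\|^2\le2,\qquad\|\mathbb E\,\tilde P\tilde P^\dagger-1\|\le\xi,\qquad\|\mathbb E\,\tilde P\otimes\tilde P^\dagger\|\le\xi .$$
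By Eq. (A3),
$$(h^{\otimes t})^{-1/2}\,\mathcal W_\lambda^{\rm L}(h^{\otimes t})\,(h^{\otimes t})^{-1/2}=\sum_\pi\mathbb E\bigotimes_r\tilde P_{\pi(r)}\tilde P_r^\dagger .$$
Each term factorizes over the cycles of $\pi$. The identity permutation contributes $1+O(t\xi)$.

In a cycle of length $k\ge2$, choose $\lfloor k/2\rfloor\ge k/3$ variables $P_i$, no two of which share a tensor factor. The two factors containing $P_i$ are
$$(1\otimes\tilde P_{\pi(i)})\,(\tilde P_i\otimes\tilde P_i^\dagger)\,(\tilde P^\dagger_{\pi^{-1}(i)}\otimes1).$$
Averaging the chosen variables first gives a factor $\xi$ for each. Every other variable contributes at most $2$. So the cycle has norm at most $(2\xi^{1/3})^k$.

At most $t^k$ permutations move exactly $k$ points. The sum therefore differs from $1$ by at most $Ct\xi+C\sum_{k\ge2}(2t\xi^{1/3})^k\le C\Gamma^{-8}$. ∎

### 3. Wick's rule with insertions

Put
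$$w=f_F(\mathcal W_E),\qquad\Delta=\Gamma^{-2}w+e^{-\Gamma^2/2}E^{-Mt}.$$

**Proposition 13.** *Let $\Psi$ be a product of $L$ factors $T$ and between $1$ and $J$ factors $\mathcal W_\lambda$. Suppose at least $L/5$ factors $T$ lie to the right of every $\mathcal W_\lambda$. Then $|f_F(\Psi)-w|\le\Delta$.*

**Proof.** Write $\Psi=\Psi_1\mathcal W_\lambda T^k$ with $k\ge L/5$, and let $\Theta=\Psi_1^{\rm L}(T^k)^{\rm R}$. By Eq. (A6), $f_F(\Psi)=t!\langle F,\Theta(p_\lambda^{\otimes t})F\rangle$.

Apply $\Theta$ to $u_\lambda$. By Lemma 11, the right action raises the variance to at least $E/5$. Lemmas 11 and 12 then apply to all factors of $\Psi_1$. The final variance is $E+\lambda$, and $u_{E+\lambda}\approx_{\Gamma^{-7}}u_E$ by Eq. (D4). There are at most $2J+1$ steps, so
$$\Theta(u_\lambda)\approx_{9\Gamma^{-3}}u_E .$$
Lemma 12 with $h=1$ also gives $\Theta(1)\le2$.

For $\tau\ge\lambda$ we have $h_\tau\le\lambda^{-M}$, and hence $0\le u_\tau-p_\tau^{\otimes t}\le te^{-\Gamma^2}\lambda^{-Mt}$. Use this at $\tau=\lambda$ and at $\tau=E$. It follows that
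$$|f_F(\Psi)-w|\le\Gamma^{-2}w+4t\cdot t!\,e^{-\Gamma^2}\lambda^{-Mt},$$
which is at most $\Delta$ by Eq. (D2). ∎

## Appendix E: Removing the insertions: proof of Theorem 4

We first show that the two ends of the circuit supply the correct power of $E$. This is the only step that needs the logarithm in the hypothesis.

**Lemma 14.** *For $k,k'\ge L/5$ and every bounded map $\Psi$ on $\mathcal K$,*
$$|f_F(T^{k'}\Psi T^k)|\le e^{\Gamma^2/2}E^{-Mt}\|\Psi\| .$$

**Proof.** In the notation of Eq. (A4), define the vectors
$$\mathbf a=(\sqrt{s_is_l}\,|a_i\rangle\langle a_l|)_{i,l},\qquad\mathbf b=(\sqrt{s_is_l}\,|b_i\rangle\langle b_l|)_{i,l}$$
in a direct sum of copies of $\mathcal K$. Then $f_F(\Psi)=\langle\mathbf a,\Psi\mathbf b\rangle$. The sequence $\nu_k=\|T^k\mathbf b\|_2$ is nonincreasing, and $\nu_0=\sum_is_i\le\sqrt{\operatorname{rk}F}$.

The maps $T$ and $T^*$ are mixtures of unitary conjugations. So Lemma 9 and Eq. (A5) give, for every $k$ and every $\mu\ge3t^3$,
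$$\|\mathcal W_\mu T^k\mathbf b\|_2^2\le2f_{|F|}(T^{*k}\mathcal W_\mu T^k)\le t!\,\mu^{-Mt}=:y_\mu^2 .$$
Let $\mu\ge\mu_0=\max\{32\Lambda,v\}$ and $b=\lceil64\Lambda\mu/v\rceil$. Applying Eq. (B2) to $T^k\mathbf b$ gives
$$\nu_{k+b}\le\frac1b\sum_{i<b}\nu_{k+i}\le y_\mu+\frac{\nu_k}4 .$$

After $O(\log\operatorname{rk}F+\Gamma\log E)$ iterations at scale $\mu_0$, we have $\nu\le2y_{\mu_0}$. If $\nu\le2y_\mu$ and $\mu\le\mu'\le2\mu$, then $O(\Gamma)$ iterations at scale $\mu'$ give $\nu\le2y_{\mu'}$. Since $\mu_0\le\lambda$, we may double the scale until it reaches $\lambda$. We find $\nu_k\le2y_\lambda$ once
$$kv\ge C\Lambda\big[\mu_0\Gamma\log(E\operatorname{rk}F)+\Gamma\lambda\big].$$
Here $\Lambda\le C\Gamma^4$ and $\mu_0\le32\Lambda E/\min\{L,E\}$. By Eq. (D1), the right side is below $E/5$, so $k\ge L/5$ suffices.

The same argument with $T^*$ gives $\|T^{*k'}\mathbf a\|_2\le2y_\lambda$. The claim follows from Eq. (D2). ∎

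**Proof of Theorem 4.** Let $b=\lfloor L/(2J)\rfloor$, and choose $k,k'\ge L/5$ with $k+k'+Jb=L$. Define a block without an insertion and a block with one:
$$S_0=T^b,\qquad S_1=\frac1b\sum_{i<b}T^{b-i}\,\mathcal W_\lambda\,T^i .$$
Since $\lambda\ge v$ and $bv\ge E/(4J)$, Eq. (B2) gives
$$\|S_1-S_0\|^2\le\Lambda\big(8J\Gamma^{-36}+1/\lambda\big)\le(3J)^{-2}.$$

For $z\in\{0,1\}^J$, let
$$g(z)=f_F\big(T^{k'}S_{z_J}\cdots S_{z_1}T^k\big)-w .$$
This function is real, and $g(0)$ is the difference in Eq. (4). For $z\ne0$, the map inside $f_F$ is an average of products covered by Proposition 13. Thus
$$|g(z)|\le\Delta\qquad(z\ne0).\tag{E1}$$

Substitute $S_{z_i}=S_0+z_i(S_1-S_0)$ to write $g$ as a multilinear polynomial. By Lemma 14, each coefficient of degree $i\ge1$ has modulus at most $e^{\Gamma^2/2}E^{-Mt}(3J)^{-i}$. There are at most $J^i$ such coefficients. Let $\tilde g$ be the part of $g$ of degree at most $\Gamma^2$. On $\{0,1\}^J$,
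$$|g-\tilde g|\le e^{\Gamma^2/2}E^{-Mt}\sum_{i>\Gamma^2}3^{-i}\le\Delta .\tag{E2}$$

We finish as in Ref. [18]. The average of a degree-$i$ monomial over strings of Hamming weight $s$ is $\binom si/\binom Ji$. The corresponding average of $\tilde g$ is therefore a real polynomial $q(s)$ of degree at most $\Gamma^2$. It satisfies $q(0)=g(0)$. By Eqs. (E1) and (E2), $|q(s)|\le2\Delta$ for $s=1,\dots,J$.

Let $q_*=\max_{[0,J]}|q|$. Markov's inequality for polynomials states that
$$\max_{[0,J]}|q'|\le\frac{2(\deg q)^2}{J}\,q_*,$$
and the right side is at most $q_*/2$. Every point of $[0,J]$ is within distance one of $\{1,\dots,J\}$. Hence $q_*\le2\Delta+q_*/2$, and
$$|g(0)|\le4\Delta\le w/\Gamma+e^{-\Gamma}E^{-Mt}. \qquad∎$$

## Appendix F: Proofs of the remaining statements

**Proof of Eq. (3) and Theorem 3.** By Choi's theorem, $\Psi|_N\preceq\Psi'|_N$ holds exactly when $f_F(\Psi)\le f_F(\Psi')$ for all $F=\Pi_NF\Pi_N$. For the maps considered here, we may take $F=\bar F$ and $\|F\|_2=1$.

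We have $\|[m_j^{(r)},F]\|_2^2\le(\sqrt N+\sqrt{N+1})^2\le4N+2$. So $\langle F,|x|^2F\rangle\le tM(4N+2)$. Equation (A5) and Jensen's inequality give
$$t!\,d^{-t}e^{-tM(4N+2)/E}\le f_F(\mathcal W_E)\le t!\,d^{-t}=f_F(\mathcal W_{\rm flat}).\tag{F1}$$
This is Eq. (3).

Now take $\Gamma=\lceil\Gamma_0+10tM(1+N/E)/\epsilon\rceil$. Since $\operatorname{rk}F\le[2(N+1)^M]^t$, we have $\log(E\operatorname{rk}F)\le\Gamma^2\log E$. Theorem 4 therefore applies if $c$ is large enough. By Eq. (F1) and $t!\,2^{-t}\ge1/2$, the right side of Eq. (4) is at most
$$(\Gamma^{-1}+2e^{-0.6\Gamma})\,f_F(\mathcal W_E)\le\epsilon f_F(\mathcal W_E). \qquad∎$$

**Proof of Proposition 5.** Let $z=\langle0,\mathrm{vac}|U|0,\mathrm{vac}\rangle$ and $w=\frac12(E+1)^{-M}$. If Eq. (2) held for both $t=1$ and $t=2$, we would have $\mathbb E|z|^2\ge w/2$ and $\mathbb E|z|^4\le3w^2$. The Paley–Zygmund inequality would then give $\Pr[|z|^2\ge w/4]\ge1/48$.

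Expand the circuit over qubit histories, as in Ref. [12]. Then $z$ is a sum of at most $2^{ML}\le E^{M/2}$ terms. Each has modulus at most $e^{-|\alpha|^2/2}$, where the total displacement $\alpha$ of that history has independent $\mathcal N_E^{\rm C}$ components.

The probability that some history has $|\alpha|^2\le4M\log E$ is at most $E^{M/2}(4M\log E/E)^M$, which tends to zero. Outside this event, $|z|^2\le E^{-3M}<w/4$. This is a contradiction. ∎

**Proof of Corollary 6.** Purify the experiment and expand its accepting branch in an orthonormal basis. The acceptance probability is $\sum_i|F_i(U)|^2$, with $F_i=\Pi_NF_i\Pi_N$.

Let $D=2(N+1)^M$. Replace the $t$ calls by independent Haar unitaries on the truncated space. The mean acceptance probability becomes $D^{-t}\sum_i\|F_i\|_2^2$, so $\sum_i\|F_i\|_2^2\le D^t$.

Apply Theorem 4 with $\Gamma=\lceil\Gamma_0+2tM\log(N+2)+6/\epsilon\rceil$, noting that $\operatorname{rk}F_i\le D^t\le e^{\Gamma-6/\epsilon}$. Summing over $i$ shows that the two values $p_U$ and $p_G$ satisfy $|p_U-p_G|\le\epsilon(p_G+1)/6$. Since $p_U\le1$, this implies $p_G\le2$ and $|p_U-p_G|\le\epsilon$. ∎

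**Proof of Corollary 7.** Let $\varrho=\mathbb E|\Psi\rangle\langle\Psi|^{\otimes t}$. The corresponding output of $\mathcal W_E$ is $\omega=t!\,\Pi_{\rm sym}\rho_E^{\otimes t}$. Put $\epsilon'=\epsilon^2/C$ and $N=\lceil2E\log(tM/\epsilon')\rceil$. Expanding in the cycles of permutations gives
$$1-\epsilon'\le(\mathrm{Tr}\,\Pi_N\rho_E)^t\le\mathrm{Tr}\,\Pi_N\omega\le\mathrm{Tr}\,\omega\le\prod_{k<t}(1+k/E)\le1+\epsilon' .$$
Theorem 3 with error $\epsilon'$ gives $\|\Pi_N(\varrho-\omega)\Pi_N\|_1\le2\epsilon'$. Hence $\mathrm{Tr}\,\Pi_N\varrho\ge1-3\epsilon'$. The gentle measurement lemma then gives $\|\varrho-\Pi_N\varrho\Pi_N\|_1\le2\sqrt{3\epsilon'}$. Since $\omega$ commutes with $\Pi_N$, the triangle inequality proves the claim. ∎

**Proof of Corollary 8.** In this proof, constants may depend on $t$ and $M$. Cut the circuit at the rotation $R=U_{\rm R}(\theta_k,\phi_k)$. Let $\Psi_1$ be the input evolved forward to the cut, and let $\Psi_2$ be the target evolved backward to it. With $g_0=\langle\Psi_2|R|\Psi_1\rangle$ and $g_1=\langle\Psi_2|R\sigma_{\phi_k}|\Psi_1\rangle$, we have
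$$\mathcal C=|g_0|^2,\qquad\partial_{\theta_k}\mathcal C=\mathrm{Im}\,g_0^*g_1 .$$

Group the gates into layers, counting outward from the cut. Up to relabelling the modes, $\Psi_i=U_i\psi_i$, where the $U_i$ are independent circuits of the form in Appendix A. Each has at least $L/4$ layers, and their energies satisfy $E_1+E_2=(1-o(1))E$. The unit vectors $\psi_i$ absorb at most $M$ leftover kicks, so their expected photon numbers are $o(E)$.

Condition on $R$ and on the $\psi_i$, and put $\rho_i=\mathcal A_{E_i}(|\psi_i\rangle\langle\psi_i|)$. Then $\|\rho_i\|=O(E^{-M})$. Theorem 4 for rank-one $F$, with $\Gamma\to\infty$ slowly, gives
$$\big\|\mathbb E|\Psi_i\rangle\langle\Psi_i|^{\otimes t}-t!\,\Pi_{\rm sym}\rho_i^{\otimes t}\big\|=o(E^{-Mt}),$$
uniformly in $\psi_i$. Both operators have bounded trace.

Fix $a,b\in\mathbb C$. Let $B=R(a+b\sigma_{\phi_k})$ and $X=\rho_1^{1/2}B^\dagger\rho_2B\rho_1^{1/2}$. It follows that
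$$\mathbb E|ag_0+bg_1|^{2t}=t!\sum_\pi\ \prod_{\text{cycles }\kappa\text{ of }\pi}\mathrm{Tr}\,X^{|\kappa|}+o(E^{-Mt}).$$
Each $\rho_i$ is proportional to the identity on the qubit. So $\mathrm{Tr}\,X=(|a|^2+|b|^2)\,\mathrm{Tr}\,\rho_1\rho_2=O(E^{-M})$, while $\|X\|=O(E^{-2M})$. Only the identity permutation contributes at leading order.

With $F=|\psi_2\rangle\langle\psi_1|$, Eq. (A5) gives $\mathrm{Tr}\,\rho_1\rho_2=\langle F,p_{E_1+E_2}F\rangle$. Moreover $\mathbb E\langle F,|x|^2F\rangle=o(E)$. As in Eq. (F1), the quantity $d\,\mathrm{Tr}\,\rho_1\rho_2$ is therefore bounded and tends to one in probability. Removing the conditioning,
$$d^t\,\mathbb E|ag_0+bg_1|^{2t}\longrightarrow t!\,(|a|^2+|b|^2)^t .$$
Comparing coefficients in $a,b,a^*,b^*$ shows that every moment of $\sqrt d\,(g_0,g_1)$ that is invariant under a common phase converges to that of $(g,g')$. The pair $(|g|^2,\mathrm{Im}\,g^*g')$ has a finite moment generating function near zero. It is thus determined by its moments, and convergence in distribution follows. ∎
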